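\documentclass[sigconf,nonacm]{acmart}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\def\bbP{\mathbb{P}}
\def\bbE{\mathbb{E}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\TS{\mathrm{TS}}

\begin{document}

\title[When, but Not Whom]{When, but Not Whom: Thompson Sampling Is Polylog-Competitive in Mistakes for Arms That Change Independently at Comparable Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thompson sampling can be run in a changing environment without a change detector: put a prior on the change points and sample from the posterior. The Bayes-optimal policy, in contrast, has to solve a partially observed restless bandit. Thompson sampling is known to be competitive with the optimal policy in the number of mistakes, i.e., pulls of a suboptimal arm, when the arms are independent and do not evolve unless played.

We prove such a guarantee for hidden changes. Suppose that the arms are independent, and that each arm's state is redrawn from its prior at unobserved change points whose conditional rates lie in a common interval $[h,\kappa h]$. Over $T$ rounds, the expected number of mistakes of exact Thompson sampling is at most $O(\kappa^2\log^2T)$ times that of the Bayes-optimal policy, plus $1/T$. This holds for any number of arms, any priors and any feedback distributions, with no gap or detectability condition. If a pull reveals the arm's state, the factor is $10$ for all independent stationary reversible Markov arms with nonnegative spectrum. We also show that sharing can destroy the guarantee. With a Dirichlet Process prior shared among users, the ratio can be $\tilde\Omega(T^{1/5})$ on two Bernoulli arms. With change points shared among arms, it can be $\Omega(T^{1/4})$.
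\end{abstract}

\maketitle

\section{INTRODUCTION}
A recommender system has to keep revisiting items that it has already rejected, because a user's interest in them may have changed. How often to do so is a delicate question. The answer depends on how likely an item is to become the best one, how much feedback is needed to notice, and how good the competing items currently are. Most bandit algorithms settle it with a sliding window, a change detector or scheduled exploration \cite{garivier,dlinucb,adswitch}.

Li, Wu and Wang \cite{codband} study this problem for a population of users. Their algorithm decides \emph{whom} to share data with by Thompson sampling (TS) under a Dirichlet Process (DP) prior, and decides \emph{when} a user has changed by a separate detector. Its analysis assumes gaps and diverse arms. They close by proposing to put a prior on the change points, as in \cite{adams,mellor}, so that TS makes both decisions.

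A Bayesian model also supplies a natural standard for this proposal: the best policy for that model. That policy can time its probes, take them in bursts, and study an arm now in order to recognize a change later. TS plans none of this. Nevertheless, for independent arms that do not evolve unless played, Sellke and Valiant \cite{sv} proved that TS makes at most twice as many mistakes as any policy. Hidden changes fall outside that theorem. An observation that is postponed may come from a different state, the learner cannot tell which observations belong together, and the value that an arm has to beat keeps moving.

In this work, we show that TS nearly meets this standard for the first decision, provided the arms change independently, and that it can miss it badly for the second.
\begin{itemize}
\item If the conditional change rates are within a factor $\kappa$ of each other, exact TS is $O(\kappa^2\log^2T)$-competitive in expected mistakes, up to an additive $1/T$ (Theorem~\ref{thm:main}). The bound does not depend on the number of arms, their priors, their state spaces or their feedback distributions.
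\item If pulls reveal the state, TS is $10$-competitive for independent stationary reversible Markov arms with nonnegative spectrum (Theorem~\ref{thm:ten}). This includes arbitrary constant change rates.
\item Sharing a DP prior among users, or change points among arms, can make the ratio polynomial in $T$ (Theorem~\ref{thm:neg}). Hence the first result cannot extend to all collaborative models or to all models with simultaneous changes.
\end{itemize}

\section{RELATED WORK}
Guha and Munagala \cite{gm} compared the mistakes of TS with those of the Bayes-optimal policy and conjectured a factor of two for independent stationary arms. Sellke and Valiant \cite{sv} proved the conjecture, and theirs is the closest result to ours. It covers rested arms, whose states move only when they are played. Our arms are restless. We do not use their theorem, and in the stationary case their bound is better than ours.

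TS with a change-point prior was introduced by Mellor and Shapiro \cite{mellor}, building on the filter of Adams and MacKay \cite{adams}. Min and Russo \cite{minrusso} bound the regret of TS in non-stationary environments by the entropy rate of the optimal action. Such a bound does not compare TS with the best policy for the given prior. Liu, Van Roy and Xu \cite{predictive} show that TS can earn very little reward when information expires quickly, and alternative sampling rules are proposed there and in \cite{fids}. This is consistent with our results, since a small ratio of mistakes says little when every policy errs in most rounds.

Optimal control of general restless bandits is PSPACE-hard \cite{pt}. For two-state arms whose state is revealed by a pull, Guha, Munagala and Shi \cite{gms} approximate the optimal reward within a constant factor. Slivkins and Upfal \cite{su} bound the steady-state regret for Brownian arms. A multiplicative bound on mistakes complements one on reward: it is informative when changes are rare and the optimal policy is almost always right.

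For collaborative bandits, regret bounds are known for online clustering \cite{club} and for TS with mixture and hierarchical priors \cite{mixts,hierts}. Our DP example concerns the ratio to the optimal policy, which those bounds do not address.

Our proofs use several classical ideas: the symmetry between the truth and a posterior sample \cite{rvr14}, the control of a posterior through hypothesis tests \cite{schwartz}, and the covering argument behind the Hardy--Littlewood maximal inequality. The example with shared change points adapts the revealing action of Russo and Van Roy \cite{ids}.

\section{Methodology}
In this section, we define the bandit problem and the prior on changes, and then describe the algorithm.

\subsection{Bandits with hidden states}
There are finitely many arms, at least two. Arm $a$ has a prior $\nu_a$ on a state space, a real score $\mu_a(\theta)$ and a feedback kernel $Q_a(\cdot|\theta)$. All spaces are standard Borel and all maps are measurable. In round $t\in[T]$ the arm has a hidden state $\theta_{a,t}$. The learner pulls an arm $a_t$ and observes a fresh draw from $Q_{a_t}(\cdot|\theta_{a_t,t})$. Typically the feedback is a reward and the score is its mean, but we need no relation between them.

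We compare states of different arms through their \emph{keys} $(\mu_a(\theta),a)$ in lexicographic order, written $\prec$. Thus ties are broken by index. Let $b_t$ be the arm with the largest key in round $t$. A policy $\pi$ knows the model, may randomize, and sees the history $\cH_{t-1}$ of its own pulls and feedback. Its expected number of mistakes, and the Bayes optimum, are
\[
L_T(\pi)=\sum_{t=1}^T\bbP^\pi(a_t\ne b_t),\qquad L_T^*=\inf_\pi L_T(\pi).
\]

\subsection{Modeling an abruptly changing environment}\label{sec:env}
Arm $a$ has a random set $\cC_a\subseteq\{2,\dots,T\}$ of change points, which cuts time into \emph{periods}. Its state is constant in each period. The states of the periods are i.i.d.\ from $\nu_a$ and independent of $\cC_a$. The change points and states form the arm's \emph{path}, and different arms have independent paths. We assume that there are $h\in[0,1]$ and $\kappa\ge1$ such that, for all $a$ and $2\le t\le T$,
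\begin{equation}\label{eq:rate}
h\le\bbP\bigl(t\in\cC_a\mid\cC_a\cap[t-1]\bigr)\le\kappa h .
\end{equation}
The case $\kappa=1$ is per-arm switching at a common rate \cite{mellor}. Larger $\kappa$ allows unequal, unknown, seasonal or self-exciting rates within the stated range. The prior $\nu_a$ may be any mixture of preference models, even models that cannot be told apart.

\subsection{Change-point Thompson sampling}
Algorithm~\ref{alg} is ordinary TS \cite{thompson} with the exact posterior. For constant rates and conjugate priors, the posterior of each arm is computed by the run-length recursion of \cite{adams}.

\begin{algorithm}[h]
\caption{Change-point Thompson sampling}\label{alg}
\For{$t=1$ to $T$}{
Independently for each arm $a$, sample $\theta'_{a,t}$ from the posterior of $\theta_{a,t}$ given $\cH_{t-1}$\;
Pull the arm with the largest sampled key and observe its feedback\;}
\end{algorithm}

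The likelihood of a history factors over the arms, so their paths remain independent given $\cH_{t-1}$. For the analysis, we extend each sample to a posterior draw of the arm's path up to round $t$, made afresh in each round. We then have the following property.

\smallskip
\noindent\textbf{Symmetry.} \emph{Given $\cH_{t-1}$ and the complete true paths of the arms other than $a$, the true and sampled paths of arm $a$ up to round $t$ are i.i.d.}

\section{Mistake Analysis}
Fix a competing policy $\pi$. The \emph{threshold} $y_{a,t}$ is the largest true key among the arms other than $a$. Its law $P_a$ does not depend on $t$. Call round $t$ an \emph{error on arm $a$} if exactly one of $a_t=a$ and $b_t=a$ holds, and let $m_a$ be the expected number of such errors under $\pi$. Each mistake is an error on two arms, so $\sum_am_a=2L_T(\pi)$.

For TS, it is enough to count the mistakes in which a sample overshoots the true threshold.

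\begin{lemma}\label{lem:dec}
Under TS, let
\[
E_{a,t}=\{a_t=a,\ \theta_{a,t}\prec y_{a,t}\prec\theta'_{a,t}\}.
\]
Then $L_T(\TS)=2\sum_{a,t}\bbP(E_{a,t})$.
\end{lemma}
\begin{proof}
A mistake occurs when the largest true key and the largest sampled key belong to different arms. The true and sampled state vectors are i.i.d.\ given $\cH_{t-1}$. So half of the probability of a mistake lies on the event that the sampled key is the larger of the two. That event is the disjoint union of the $E_{a,t}$ over $a$.
\end{proof}

Fix $\delta\in(0,1]$ and put
\begin{gather*}
\tau=\min\{T,1/h\},\qquad \ell=\ln(3\tau/\delta),\\
W=\lfloor\tau/(16\kappa\ell)\rfloor,\qquad R=\lceil192\ell\rceil,
\end{gather*}
with $1/0=\infty$. Then $\ell\ge1$ and all change rates are at most $\kappa/\tau$. We assume $W\ge1$ until the proof of Theorem~\ref{thm:main}.

We first observe that thresholds move slowly, however many arms there are. Let $\lambda(y)=\sum_b\nu_b\{\theta:\theta\succ y\}$, and call a key $y$ \emph{stable} if $\lambda(y)\le\ell$. The largest true key is at most $y$ with probability at most $e^{-\lambda(y)}$. The unstable keys form a lower set, so
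\begin{equation}\label{eq:unstable}
\bbP(\text{the largest key in round $t$ is unstable})\le e^{-\ell}\le\delta/3 .
\end{equation}
A threshold can move only if the arm that holds it changes, or another arm is redrawn above it. Hence, whenever $y_{a,t}$ is stable,
\begin{equation}\label{eq:slow}
\bbP(y_{a,t+1}\ne y_{a,t}\mid\text{paths up to }t)\le\frac{\kappa(1+\ell)}\tau\le\frac{2\kappa\ell}\tau .
\end{equation}

This leads to a problem with one arm $a$ and a fixed threshold $y$. Call a state \emph{high} if its key exceeds $y$, and \emph{low} otherwise. A \emph{monitor} $\rho$ is a randomized rule that, in each of $2W$ rounds, either pulls the arm or idles, based on its own past feedback. It should pull in high states and idle in low states. We use two quantities:
\begin{itemize}
\item $c(\theta)$ is its expected number of wrong decisions when the state is $\theta$ throughout;
\item $q_{u,w}(\vartheta,\theta)$, for $u,w\in[W]$, is the probability that it idles in round $u+w$ when the state is $\vartheta$ in the first $u$ rounds and $\theta$ afterwards.
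\end{itemize}
The cost of the monitor is
\[
V_{a,y}(\rho)=\bbE\,c(\theta)+h\sum_{u,w=1}^W\bbE\bigl[\mathbf 1\{\theta\succ y\}\,q_{u,w}(\vartheta,\theta)\bigr],
\]
where $\vartheta,\theta$ are i.i.d.\ from $\nu_a$. The first term is the cost of assessing a new state. The second is the cost of missing a single change to a high state. A policy with few errors yields cheap monitors.

\begin{lemma}\label{lem:lower}
For each arm $a$ there is a measurable family of monitors $\rho_{a,y}$ such that
\[
\int_{y\ \mathrm{stable}}V_{a,y}(\rho_{a,y})\,dP_a(y)\le\frac{4\tau}{T}\,m_a .
\]
\end{lemma}

The main step is that the existence of a cheap monitor limits the mistakes of TS.

\begin{lemma}\label{lem:upper}
Condition on the complete paths of the arms other than $a$. Let $I$ be an interval of at most $W$ rounds on which $y_{a,t}=y$. Then, for every monitor $\rho$,
\[
\sum_{t\in I}\bbP(E_{a,t})\le(128R+16\kappa)V_{a,y}(\rho)+\frac\delta6\,\bbP(\text{TS pulls $a$ in }I).
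\]
\end{lemma}

To see the idea, suppose that the true state is low and the sampled state is high. If TS has recently pulled the arm at most $O(R)$ times as often as the monitor would, we charge the pull to the monitor's pulls. Otherwise, TS has enough data to replay the monitor $R$ times, and most replays idle. The sampled path must explain the same data. It must therefore contain a high state, or a change, that the monitor would miss. By symmetry, we can charge this to the monitor's misses. The replays run on their own clock, so TS does not need to imitate the timing of the monitor's pulls. Both lemmas are proved in the appendix.

Combining the three lemmas gives our main result.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, in the model of Section~\ref{sec:env}, for every $T$ and $\delta\in(0,1]$,
\[
L_T(\TS)\le C\kappa\ell(\kappa+\ell)\,L_T^*+\delta T,
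\]
where $\ell=\ln(3\min\{T,1/h\}/\delta)$. In particular, for $T\ge2$,
\[
L_T(\TS)\le O(\kappa^2\log^2T)\,L_T^*+1/T .
\]
\end{theorem}
\begin{proof}
Suppose $W\ge1$. For each arm $a$, cut $[T]$ into intervals after every multiple of $W$ and after every $t$ with $y_{a,t+1}\ne y_{a,t}$. Keep the intervals $I$ whose threshold $y_I$ is stable. Counting each interval at its last round, Eq~\eqref{eq:slow} and Lemma~\ref{lem:lower} give
\[
\bbE\sum_IV_{a,y_I}(\rho_{a,y_I})
\le\Bigl(\Bigl\lceil\frac TW\Bigr\rceil+\frac{2\kappa\ell T}\tau\Bigr)\frac{4\tau m_a}T
\le140\kappa\ell\,m_a,
\]
where we used $W\ge\tau/(32\kappa\ell)$. Apply Lemma~\ref{lem:upper} to these intervals. There are $T$ pulls in all, so its additive terms sum to at most $\delta T/6$ over all arms. On $E_{a,t}$, the threshold is the largest true key. By Eq~\eqref{eq:unstable}, the discarded intervals of all arms thus contribute at most $\delta T/3$. Lemma~\ref{lem:dec} now gives
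\[
L_T(\TS)\le560\kappa\ell(128R+16\kappa)L_T(\pi)+\delta T .
\]

Suppose $W=0$. Let $g_a$ be the expectation, over $y\sim P_a$, of the smaller of $\nu_a\{\theta\succ y\}$ and $\nu_a\{\theta\prec y\}$. By symmetry, $\bbP(E_{a,t})\le g_a$. In the first round of a period the state is fresh, so $m_a\ge(1+(T-1)h)g_a\ge Tg_a/\tau$. Therefore $L_T(\TS)\le4\tau L_T(\pi)\le64\kappa\ell L_T(\pi)$.

Take the infimum over $\pi$. The last claim is the case $\delta=T^{-2}$.
\end{proof}

For fixed $h>0$ and $\delta$, the factor stays bounded as $T$ grows, so the theorem also compares long-run mistake rates.

If the scores are mean rewards in $[0,1]$ and the best arm always leads by at least $\Delta$, the regret of any policy lies between $\Delta L_T$ and $L_T$. The theorem then holds for Bayesian regret with an extra factor $1/\Delta$. Some such condition is necessary. Let one arm have mean $1-\varepsilon$, and redraw the other's mean uniformly from $\{0,1\}$ in every round. TS has regret $1/4$ per round, while the first arm has regret $\varepsilon/2$.

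When feedback is noiseless, a different argument removes both $\kappa$ and the logarithms.

\begin{theorem}\label{thm:ten}
Suppose that the arms' states are independent stationary Markov chains whose transition operators are self-adjoint and positive semidefinite on $L^2(\nu_a)$. Suppose also that a pull reveals the current state of the pulled arm. Then $L_T(\TS)\le10L_T^*$ for every $T$.
\end{theorem}

This covers redrawing arm $a$ at any constant rate $h_a\in[0,1]$. It also covers gradual drift, such as lazy reversible random walks and Gaussian AR(1) processes with nonnegative coefficients.

\section{Limits under Sharing}
The arms of Section~\ref{sec:env} have known priors and separate change points. In the model of \cite{codband}, the distribution of preferences is itself drawn from a DP, and a change affects a user's whole parameter vector. Either feature can make TS polynomially worse than optimal, even with a correct prior and exact inference.

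\begin{theorem}\label{thm:neg}
For infinitely many $T$, there are instances of the following two kinds.
\begin{enumerate}
\item[(a)] There are two Bernoulli arms and no changes within a user. The users' parameters are i.i.d.\ from a DP draw whose base measure has three atoms. Here $L_T(\TS)=\Omega(T^{2/5})$ and $L_T^*=O(T^{1/5}\log^2T)$.
\item[(b)] There are three arms with independent priors, all redrawn together at rate $1/T$. Here $L_T(\TS)=\Omega(T^{3/4})$ and $L_T^*=O(\sqrt T)$.
\end{enumerate}
\end{theorem}

In part (a), the only informative arm is one that TS does explore. However, TS spreads its exploration over many users, one pull each. This reveals the average preference, but not whether any user prefers that arm. Examining a few users in depth is much more effective. In part (b), an arm that is never optimal reveals the changes, and TS never pulls it. These examples do not use the Gaussian base measure and Gaussian rewards of \cite{codband}, and we do not settle that special case.

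\section{Conclusions \& Future Work}
For independent arms that change at comparable rates, posterior sampling decides when to explore again almost as well as optimal planning does, as measured by mistakes. It needs no detector, forced exploration or assumption on the size of the changes. No comparable guarantee holds in general once the preference distribution or the change points are shared.

We do not know whether the logarithms or the dependence on $\kappa$ in Theorem~\ref{thm:main} are necessary, and the constant from our proof is large. Another open direction is a collaborative sampling rule that also chooses how deeply to explore each user, and is competitive under DP priors.

\appendix

\section{Proof of Lemma \ref{lem:lower}}
For $1\le s\le T-2W+1$, let $J_s=[s,s+2W-1]$, and let $F_s$ be the event that $y_{a,t}$ is constant on $J_s$. By Eq~\eqref{eq:slow}, for stable $y$,
\[
\bbP(F_s\mid y_{a,s}=y)\ge1-4W\kappa\ell/\tau\ge3/4 .
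\]

Define a monitor $\rho^s_y$ as follows. It privately draws the other arms' paths conditionally on $y_{a,s}=y$ and $F_s$. It also draws their feedback, the path and feedback of arm $a$ before round $s$, and the coins of $\pi$. It simulates $\pi$ through round $s-1$. In its own round $i$, it simulates round $s+i-1$, pulls exactly when $\pi$ selects $a$, and passes the feedback to $\pi$. Regular conditional distributions make this measurable in $y$.

Put $\eta_1=1$ and $\eta_s=h$ for $s>1$. Since $2W\le T/8$,
\[
S:=\sum_s\eta_s=1+h(T-2W)\ge7T/(8\tau).
\]
Let $\rho_{a,y}$ run $\rho^s_y$ with probability $\eta_s/S$. Let $V_1$ and $V_2$ be the integrals over stable $y$ of the two terms of $V_{a,y}(\rho_{a,y})$.

Consider the real run of $\pi$, and condition on the other arms' paths and on everything before round $s$. By Eq~\eqref{eq:rate} and $2W\kappa/\tau\le1/8$, with probability at least $7\eta_s/8$ a period of arm $a$ starts at $s$ and covers $J_s$. Its state is a fresh draw from $\nu_a$. On $F_s$, the errors of $\pi$ on arm $a$ in $J_s$ are then the wrong decisions of the monitor. Windows arising in this way are disjoint, so
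\[
m_a\ge\tfrac78\cdot\tfrac34\,SV_1 .
\]

Next fix $u,w\in[W]$ and put $t=s+u+w-1$. With conditional probability at least $7\eta_sh/8$, consecutive periods start at $s$ and $s+u$, and the second lasts through $t$. Their states are independent draws from $\nu_a$. On $F_s$, round $t$ is an error if the second state is high and the monitor idles in its round $u+w$. For each $t$, at most one triple $(s,u,w)$ fits the path. So also $m_a\ge\frac78\cdot\frac34SV_2$. Adding the two bounds,
\[
V_1+V_2\le\frac{64m_a}{21S}\le\frac{4\tau m_a}T .
\]

\section{Proof of Lemma \ref{lem:upper}}
We drop the subscript $a$ and write $V=V_{a,y}(\rho)$. Pulls are pulls of this arm by TS in $I$, numbered in order. Periods are intersected with $I$. Their expected number is at most $1+W\kappa/\tau\le2$, and their states are i.i.d.\ from $\nu$, independently of the change points.

\paragraph{Step 1: tests that replay the monitor.}
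Let $Z$ and $X$ be lists of $n\ge0$ and $k\ge0$ observations. For $w\in[W]$, the test $(n,k,w)$ picks $u$ uniformly from $[W]$ and runs $\rho$. It answers pulls from $Z$ in the first $u$ rounds and from $X$ afterwards. It accepts if no pull finds its list used up and $\rho$ idles in round $u+w$. The test $(0,k,0)$ picks $v$ uniformly from $[2W]$ and answers all pulls from $X$. It accepts if no pull finds $X$ used up and $\rho$ idles in round $v$. Each test stops at its deciding round.

Let $\psi_{n,k,w}(Z,X)\in[0,1]$ be the probability of acceptance over the test's own randomness. Let $p_{n,k,w}(\vartheta,\theta)$ be its mean when the entries are independent, from $Q(\cdot|\vartheta)$ in $Z$ and from $Q(\cdot|\theta)$ in $X$. It does not depend on $\vartheta$ if $n=0$.

In a constant low state $\theta$, the monitor makes $c=c(\theta)$ pulls in expectation. Averaged over $u$, at most $cw/W$ of them fall strictly between $u$ and $u+w$. Markov's inequality gives
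\begin{align}
1-p_{0,k,0}(\theta,\theta)&\le\frac c{k+1}+\frac c{2W},\label{eq:low0}\\
1-p_{n,k,w}(\theta,\theta)&\le\frac c{n+1}+\frac{cw}{W(k+1)}+\frac cW\quad(w\ge1).\label{eq:low1}
\end{align}
Put $\bar q_w=W^{-1}\sum_uq_{u,w}$. Running out of observations can only prevent acceptance. So for high $\theta$, any $\vartheta$ and $w\ge1$,
\begin{equation}\label{eq:high}
p_{0,k,0}(\vartheta,\theta)\le\frac{c(\theta)}{2W},\qquad
p_{n,k,w}(\vartheta,\theta)\le\bar q_w(\vartheta,\theta).
\end{equation}

\paragraph{Step 2: both paths explain the data.}
A \emph{battery} consists of a test $(n,k,w)$ and an index $j$ with $Rn\le j\le W-Rk$. Split the observations numbered $j-Rn+1,\dots,j$ into consecutive blocks $Z_1,\dots,Z_R$ of length $n$. Split the next $Rk$ observations into consecutive blocks $X_1,\dots,X_R$ of length $k$. There are at most $(W+1)^4\le\tau^4$ batteries.

Given a path, let $\vartheta_r$ be its state at the first pull of $Z_r$, or its first state in $I$ if $n=0$. The path is \emph{typical at $t$} if
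\begin{equation}\label{eq:typ}
\Bigl|\frac1R\sum_{r=1}^R\psi_{n,k,w}(Z_r,X_r)-\frac1R\sum_{r=1}^Rp_{n,k,w}(\vartheta_r,\theta_t)\Bigr|<\frac38
\end{equation}
for every battery completed before $t$ whose blocks $X_r$ all lie in the path's period containing $t$. We call the second average the path's \emph{prediction}. We claim that
\begin{equation}\label{eq:atyp}
\bbP(\text{true path not typical at }t)\le4\tau^5e^{-R/32}\,\bbP(B),
\end{equation}
where $B$ is the event that $I$ contains a pull. Outside $B$, all completed batteries have empty blocks, and the difference in Eq~\eqref{eq:typ} is zero.

To prove the claim, condition on the true path and on all randomness except this arm's feedback in $I$. This determines $B$. Generate that feedback from a table of independent entries $O(i,j)\sim Q(\cdot|\theta^{(i)})$, where $\theta^{(i)}$ is the state of period $i$ and $j\le W$. The $j$-th pull returns $O(i,j)$ if it occurs in period $i$.

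Fix a battery and a period $i$. Let $i_r$ be the period of the first pull of $Z_r$, with $i_r=1$ if there is no such pull. It is determined by the columns preceding $Z_r$. Let $\tilde Z_r$ consist of the entries in row $i_r$ and the columns of $Z_r$. Let $\tilde X_r$ consist of those in row $i$ and the columns of $X_r$. Given the columns preceding $Z_r$ and the columns of $X_1,\dots,X_{r-1}$, the variable $\psi_{n,k,w}(\tilde Z_r,\tilde X_r)$ has mean $p_{n,k,w}(\theta^{(i_r)},\theta^{(i)})$. By the Azuma--Hoeffding inequality, the average of these $R$ variables is at least $1/8$ away from the average of their conditional means with probability at most $2e^{-R/32}$. The union over batteries and periods has probability at most $2\tau^5e^{-R/32}$.

Now remove the conditioning on this arm's path. Let $J$ count its change points in $I$ after the first pull. By Eq~\eqref{eq:rate},
\[
\bbE[e^J\mid B]\le e^{(e-1)W\kappa/\tau}\le2,
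\]
so $\bbP(J>R/4\mid B)\le2e^{-R/4}$. Consider a battery appearing in Eq~\eqref{eq:typ}, and let $i$ be the period containing $t$. Then $X_r=\tilde X_r$ for all $r$, and $Z_r=\tilde Z_r$ for all but at most $J$ values of $r$. Outside the exceptional events, the difference in Eq~\eqref{eq:typ} is thus less than $1/8+1/4$. This proves Eq~\eqref{eq:atyp}.

Typicality depends only on $\cH_{t-1}$ and the path up to $t$. By symmetry, Eq~\eqref{eq:atyp} also holds for the sampled path.

\paragraph{Step 3: rounds that the monitor pays for.}
Let $N[x,t]$ count the pulls in rounds $x,\dots,t$. Consider a pull at $t$ in a low period with start $s$ and state $\theta$, and put $c=c(\theta)$. The pull is \emph{dense} if
\begin{align}
N[s,t]&\ge32Rc,\label{eq:d1}\\
N[x,t]&\ge32Rc\,(t-x+1)/W\quad\text{for all }x\in[s,t],\label{eq:d2}
\end{align}
and \emph{sparse} otherwise.

At most $32Rc$ pulls of the period violate Eq~\eqref{eq:d1}. For Eq~\eqref{eq:d2}, take the last violating pull and an interval $[x,t]$ that witnesses the violation. Repeat with the last violating pull before $x$. The resulting intervals are disjoint, cover all violating pulls and have total length at most $W$. So they contain at most $32Rc$ pulls. Summing over periods,
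\begin{equation}\label{eq:sparse}
\bbE[\text{number of sparse pulls}]\le128RV .
\end{equation}

Next consider a path that is high at $t$. Let its current period start at $s'$, and put $w=t-s'+1$. The path is \emph{hidden at $t$} if $c(\theta_t)>W/4$, or if some earlier period has a state $\vartheta$ with $\bar q_w(\vartheta,\theta_t)>1/8$. This property does not involve the pulls.

By Markov's inequality, the first condition holds in at most $4\bbE c(\theta)$ rounds in expectation. For the second, there are at most $W$ choices of $s'$. Each is a change point with conditional probability at most $\kappa h$, and is preceded by at most two periods in expectation. So the expected number of rounds is at most
\[
2W\kappa h\sum_{w=1}^W8\,\bbE\bigl[\mathbf 1\{\theta\succ y\}\bar q_w(\vartheta,\theta)\bigr],
\]
which is $16\kappa$ times the second term of $V$. By symmetry,
\begin{equation}\label{eq:hidden}
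\sum_{t\in I}\bbP(\text{the sampled path is hidden at }t)\le16\kappa V .
\end{equation}

\paragraph{Step 4: there are no other rounds.}
Suppose that $E_{a,t}$ occurs, the pull is dense, both paths are typical, and the sampled path is not hidden. We derive a contradiction.

Let $s$ and $s'$ start the current periods of the true and sampled paths, and put $x=\max\{s,s'\}$. Let $N_0$ and $N_1$ count the pulls in $[s,x)$ and $[x,t)$, and let $j$ count all pulls before $x$. Put $n=\lfloor N_0/R\rfloor$, $k=\lfloor N_1/R\rfloor$ and $c=c(\theta_t)$, where $\theta_t$ is the true state. Then $R(n+1)\ge N_0+1$ and $R(k+1)\ge N_1+1$. By Eq~\eqref{eq:d1},
\[
32Rc\le N_0+N_1+1\le W .
\]

If $N_1\ge N_0$, then $k+1\ge16c$. Use the battery with test $(0,k,0)$ and index $j$. Its observations lie in the current period of both paths. By Eq~\eqref{eq:low0}, the true path predicts at least $7/8$. By Eq~\eqref{eq:high}, the sampled path predicts at most $1/8$.

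If $N_1<N_0$, then $x=s'>s$ and $n+1\ge16c$. With $w=t-s'+1$, Eq~\eqref{eq:d2} gives $k+1\ge32cw/W$. Use the battery with test $(n,k,w)$ and index $j$. All its observations lie in the current true period. By Eq~\eqref{eq:low1}, the true path predicts at least $1-\frac1{16}-\frac1{32}-\frac1{32}=\frac78$. In the sampled path, the blocks $X_r$ lie in the current period and every $\vartheta_r$ belongs to an earlier period. By Eq~\eqref{eq:high}, it predicts at most $1/8$.

In both cases, the predictions differ by at least $3/4$. Yet each is less than $3/8$ away from the same empirical average, a contradiction. Therefore Eqs~\eqref{eq:atyp}, \eqref{eq:sparse} and \eqref{eq:hidden} give
\[
\sum_{t\in I}\bbP(E_{a,t})\le(128R+16\kappa)V+8W\tau^5e^{-R/32}\,\bbP(B).
\]
Finally, $8W\tau^5e^{-R/32}\le\tau^6e^{-6\ell}\le\delta/6$.

\section{Proof of Theorem \ref{thm:ten}}
Lemma~\ref{lem:dec} holds unchanged. Run $\pi$, with independent coins, on the same state paths $\omega$ as TS.

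Fix $t$, and let $\sigma_a$ be the last round before $t$ in which TS pulled $a$, or $0$ if there is none. Given $\cH_{t-1}$ and each path up to its own $\sigma_a$, the remaining tails are independent continuations of the chains. Indeed, the likelihood of the history involves only these prefixes. Since pulls reveal the state, we may generate the samples of TS by drawing a second, independent tail for each arm. If $\sigma_a=0$, a tail is a whole stationary path.

Let $a^*$ be the arm with the largest key at time $t$ among all true and sampled tails. Exchange the two tails of $a^*$, and let $\omega^*$ be the resulting true paths. For each $a$, exchanging the tails of $a$ preserves both the joint law and the event $\{a^*=a\}$. So $\omega^*$ has the same law as $\omega$.

On $E_{a,t}$ we have $a^*=a$, and arm $a$ is best at time $t$ in $\omega^*$ but not in $\omega$. Suppose that $\pi$, run on $\omega$, does not pull $a$ in $(\sigma_a,t)$. With the same coins, it then makes the same choice at $t$ on $\omega$ and $\omega^*$, and errs on at least one of them. Hence
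\[
\sum_a\bbP(E_{a,t})\le2\bbP(\pi\text{ errs at }t)+\bbP(D_t),
\]
where $D_t$ is the event that TS wrongly pulls an arm $a$ at $t$, and $\pi$ pulled $a$ at some $s\in(\sigma_a,t)$.

On $D_t$, either that pull of $\pi$ was a mistake, or $b_s=a$. In the second case, $b_u=a\ne b_{u+1}$ for some $u\in[s,t)$. For a fixed arm, the intervals between its pulls by TS are disjoint, so no mistake or switch is counted twice. Thus
\begin{equation}\label{eq:switch}
\tfrac12L_T(\TS)\le3L_T(\pi)+\sum_{u<T}\bbP(b_u\ne b_{u+1}).
\end{equation}

Let $P$ be the transition operator of the joint chain. It is a tensor product of positive semidefinite contractions, so $P^2\preceq P$. Let $f_a$ be the indicator that $a$ is best. Even knowing all states up to round $u$, no policy errs in round $u+1$ with probability less than $e_*=1-\bbE\max_aPf_a$. Since $z^2\ge2z-1$,
\[
\bbP(b_u=b_{u+1})=\sum_a\langle f_a,Pf_a\rangle\ge\bbE\sum_a(Pf_a)^2\ge1-2e_* .
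\]
So the sum in Eq~\eqref{eq:switch} is at most $2L_T(\pi)$, and $L_T(\TS)\le10L_T(\pi)$.

\section{Proof of Theorem \ref{thm:neg}}
\paragraph{Part (a).}
Let $H$ be a large integer, $N=H^4$, $T=NH$ and $\varepsilon=H^{-3}/40$. There are $N$ users, served in turn for $H$ rounds each. Arm 1 has mean $5/8$ for everyone. The users' means for arm 2 are i.i.d.\ from $G$, a DP draw with unnormalized base measure $\delta_{1/4}+\delta_{1/2}+\varepsilon\delta_{3/4}$. Call a user a \emph{fan} if this mean is $3/4$. Then $w=G\{3/4\}$ has law $\mathrm{Beta}(\varepsilon,2)$. Write the mean of $G$ as $(1+z)/4$. Given $w$, the variable $z$ is uniform on $[2w,1+w]$.

Let $D$ be the event that TS pulls arm 2 twice for some user. The posterior mean $M_i$ of $w$ before user $i$ is a nonnegative martingale with mean at most $\varepsilon/2$. It ever exceeds $8\varepsilon$ with probability at most $1/16$. All single-observation likelihoods lie in $[1/4,3/4]$. So until the second pull of arm 2, the posterior probability that user $i$ is a fan is at most $3M_i$, and it equals $M_i$ until the first. Therefore
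\[
\bbP(D)\le\frac1{16}+N\binom H2\cdot3(8\varepsilon)^2\le\frac18 .
\]

Until $D$ occurs, all observations of arm 2 come from different users. Given $G$, they are i.i.d.\ with mean $(1+z)/4$. So $\bbP(D\mid G)=d(z)$ depends only on $z$. For $w\le1/4$, the conditional density of $z$ is at least $1$ on $[1/2,1]$. Since $\bbP(w\le1/4)\ge1/2$, we get $\int_{1/2}^1d(z)\,dz\le1/4$. It follows that $\bbP(D^c\mid w)\ge1/4$ for every $w\le1/4$.

The event $w\in[1/8,1/4]$ has probability at least $3\varepsilon/32$. Given such a $w$, there are at least $N/16$ fans except with probability $e^{-N/128}\le1/8$. On $D^c$, each fan causes at least $H-1$ mistakes. Hence $L_T(\TS)=\Omega(\varepsilon NH)=\Omega(T^{2/5})$.

For the upper bound, \emph{test} a user by pulling arm 2 exactly $r=\lceil64\ln T\rceil\le H$ times, comparing the average with $5/8$, and then playing the indicated arm. By Hoeffding's inequality, a test fails with probability at most $T^{-2}$. Test the first $H$ users. If any is declared a fan, test all later users. Otherwise play arm 1 from then on.

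Given no fans among the first $i$ users, any specified later user is a fan with probability $\varepsilon/(2+\varepsilon+i)$. So the first $H$ users include a fan with probability at most $\varepsilon\ln(H+1)$, and
\[
L_T^*\le Hr+\varepsilon Nr\ln(H+1)+\frac{\varepsilon NH}{H+2}+1=O(T^{1/5}\log^2T).
\]

\paragraph{Part (b).}
Let $T=n^4$, $k=n^2$ and $w=n^3$ for a large integer $n$. Arm 1 has score $0$ and constant feedback. Arm 2 has a uniform score in $\{-1,1\}$. A pull reveals this score with probability $1/k$ and is otherwise blank. Arm 3 has score $-2$ and a uniform label in $[0,1]$, which a pull reveals. All states are redrawn together with probability $1/T$ per round.

One policy checks arm 3 every $k$ rounds. After seeing a new label, it pulls arm 2 between checks until the score is revealed. Otherwise it plays the arm indicated by the last revealed score. It makes $T/k$ checks and at most $2k$ other mistakes per period in expectation. So $L_T^*\le5\sqrt T$.

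TS never pulls arm 3. Consider a block of $2w$ rounds in which arm 2 starts with score $-1$, an event of probability $1/2$. Fix the earlier history and the coins of TS. This determines its actions in the block for as long as arm 2 returns blanks.

If these actions include at least $k$ pulls of arm 2, then with constant probability there is no change and the first $k$ pulls are blank. This causes $k$ mistakes. Otherwise, with probability $\Omega(w/T)$, there is exactly one change, it falls in the first half and gives score $1$, and all pulls are blank. This causes at least $w-k$ mistakes. Since $w^2/T=k$, each of $\lfloor n/2\rfloor$ disjoint blocks costs $\Omega(k)$ in expectation. Thus $L_T(\TS)=\Omega(T^{3/4})$.

\end{document}
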